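# A Sharp Bound for Symmetric Alpha Divergences of Dispersion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance function of an exponential dispersion model generates an alpha divergence. Among Tweedie models this divergence is symmetric only for the index $3/2$, where it is the squared Hellinger distance. We determine how much larger a symmetric alpha divergence can be when all dispersion models are allowed. With the normalization $v(1)=1$, it never exceeds three times the Tweedie one, and we construct models showing that the factor three is optimal. It follows that the Jeffreys divergence is generated by no model. The same examples show that no single power turns all symmetric alpha divergences into metrics.

## I. Introduction

Any convex function defines a divergence, but only some divergences have a probability model behind them. This paper asks what that requirement costs in the case of alpha divergences. Yılmaz [1] extended them from Tweedie models to an arbitrary variance function $v$ through the formula

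$$d_\alpha(x,\mu)=\mu\,\phi(x/\mu),\qquad \phi(r)=\int_1^r\frac{r-t}{v(t)}\,dt .$$

He noted that symmetry amounts to $\phi(r)=r\phi(1/r)$ and solved this equation for $v(\mu)=\mu^p$. The only solution is $p=3/2$, with $d_\alpha(x,\mu)=2(\sqrt x-\sqrt\mu)^2$.

Formally, the choice $v=1/\phi''$ puts every symmetric $f$-divergence with a smooth, positively curved generator in this form. We show that when $v$ is the variance function of an actual model, symmetry forces

$$v(1)\,d_\alpha(x,\mu)\le 6\,(\sqrt x-\sqrt\mu)^2, \tag{1}$$

and that the constant $6$ cannot be lowered.

Several lines of work are close to this question. The symmetry condition says that the model is its own reciprocal in the sense of Letac and Mora [2], who introduced reciprocity in their classification of cubic variance functions. Broniatowski and Stummer [3] base a simulation method on $f$-divergences whose generator is a dual cumulant function, and they give many examples. Metric powers of symmetric $f$-divergences are studied in [4], [5], [6]. To our knowledge no general bound was known for self-reciprocal models, not even the finiteness of $\phi(0+)$.

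Our proof of (1) uses a boundary length argument in the manner of Löwner's lemma [7]. Our examples borrow an idea of De Angelis [8] and of Bergweiler and Eremenko [9]: a function whose modulus peaks on the real axis tends to have high powers with positive coefficients (see also [10]). The additional difficulty here is to keep the symmetry exact.

The paper contributes the following.

- Inequality (1) holds for every model with a symmetric alpha divergence. Neither steepness nor infinite divisibility is assumed (Theorem 1).
- There are such models on $[0,\infty)$ with $v(1)\phi(0+)$ arbitrarily close to $6$ (Theorem 2). The Tweedie model gives $2$.
- The Jeffreys divergence, and an explicit range of bounded symmetric divergences, come from no model (Example 2).
- For every $\gamma>0$ there is a model whose alpha divergence is symmetric while $d_\alpha^\gamma$ is not a metric (Corollary 2).

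Sections II and III fix notation and collect the results we cite. Section IV turns symmetry into a conformal involution. Section V proves the bound and Section VI builds the examples. The Appendix verifies that their densities are positive.

## II. Notation

We write $\theta$ for the canonical parameter, $\psi$ for the cumulant function, $\phi$ for its dual and $\varphi$ for the dispersion. The unit disc is $\mathbb D$. Half-planes are $\Pi_t=\{s:\operatorname{Re}s>t\}$ and $\Pi=\Pi_0$. The Lebesgue measure of a set $E$ is $|E|$, and $t_+=\max(t,0)$. A holomorphic function is called *real* if it commutes with complex conjugation.

## III. Background

### A. Dispersion Models

An exponential dispersion model [11] has a cumulant function satisfying

$$e^{\psi(\theta)/\varphi}=\int e^{\theta x/\varphi}\,\Lambda(dx),\qquad\theta\in\Theta. \tag{2}$$

Here $\Lambda$ is a positive measure not concentrated at a point, and $\Theta$ is the interior of the interval of convergence. We need (2) for only one value $\varphi>0$.

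The mean $\mu=\psi'(\theta)$ ranges over an open interval $\Omega$. The inverse map is $\theta(\mu)$, and $v(\mu)=\psi''(\theta(\mu))$. The right side of (2) is holomorphic for $\operatorname{Re}\theta\in\Theta$, and its modulus is at most its value at $\operatorname{Re}\theta$.

### B. Alpha Divergence

We assume $1\in\Omega$. Tilting and rescaling $\Lambda$ does not change $v$, so we may take $\theta(1)=0$ and $\psi(0)=0$. Then

$$\phi(r)=r\theta(r)-\psi(\theta(r))=\sup_\theta\{r\theta-\psi(\theta)\},\qquad \phi'(r)=\theta(r).$$

The product $v(1)d_\alpha$ is unchanged when $v$ is multiplied by a constant.

**Definition 1.** Let $I=\{r>0: r\in\Omega,\ 1/r\in\Omega\}$. A model is *self-reciprocal* if $d_\alpha(x,\mu)=d_\alpha(\mu,x)$ for all $x,\mu>0$ with $x/\mu\in I$.

### C. Facts from Complex Analysis

We use three classical results.

**(F1)** (Fatou, Riesz [7].) Let $f$ be a nonconstant holomorphic map of $\mathbb D$ into a vertical strip. Then $f$ has finite radial limits almost everywhere, and each boundary value is taken only on a null set. Moreover, $\operatorname{Re}f$ is the Poisson integral of its radial limits.

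**(F2)** (Nevanlinna [12].) Let $\Phi$ be real and holomorphic off $[-1,1]$. Suppose it preserves the upper half-plane and equals $\xi-c_0+O(1/\xi)$ at infinity. Then

$$\Phi(\xi)=\xi-c_0+\int\frac{d\rho(u)}{u-\xi}$$

for a finite positive measure $\rho$ on $[-1,1]$. This measure vanishes on every open subset of $\mathbb R$ across which $\Phi$ continues with real values.

**(F3)** (Behnke and Stein [13, §26].) If a connected noncompact Riemann surface is the union of two open sets, then every holomorphic function on their intersection is a difference of holomorphic functions on the two sets.

## IV. Basic Elements

### A. Symmetry and Reciprocity

The first lemma identifies symmetry with the reciprocity relations of [2].

**Lemma 1.** *The following are equivalent.*

1. *The model is self-reciprocal.*
2. *$\theta(1/r)=-\psi(\theta(r))$ on $I$.*
3. *$v(r)=r^3v(1/r)$ on $I$.*

*Proof.* Put $\phi^*(r)=r\phi(1/r)$. Symmetry means $\phi^*=\phi$. The first two derivatives of $\phi^*$ are $-\psi(\theta(1/r))$ and $r^{-3}/v(1/r)$. Both $\phi$ and $\phi^*$ vanish at $1$ together with their first derivatives. So equality of the functions, of their first derivatives and of their second derivatives are equivalent. ∎

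**Example 1.** Besides $\mu^{3/2}$, condition 3 holds for the negative binomial variance function $\mu+\mu^2$ and the shifted inverse Gaussian variance function $(1+\mu)^3$. These generate the Jensen–Shannon and Le Cam divergences.

### B. The Conformal Involution

Fix a self-reciprocal model and $r\in I$ with $r>1$. Put $a=\theta(r)$ and $c=\psi(a)$, so that $0<a<c$. By Lemma 1, $-\psi$ is a decreasing involution of $\theta(I)$ that exchanges $a$ and $-c$. Define

$$h(s)=1+\frac{\psi(a(1-s))}{a},\qquad H=1+\frac ca>2,\qquad \lambda=\frac a\varphi. \tag{3}$$

Then $h$ is an involution of $[0,H]$ with $h'<0$, $h(1)=1$ and $h''(1)=a\,v(1)$.

Let $S=\{0<\operatorname{Re}s<H\}$. By (2), $L=e^{\lambda h}$ extends holomorphically to a strip containing $\overline S$, and $|L(s)|\le L(\operatorname{Re}s)$. Let $W$ be the component of $\{s\in S:|L(s)|>1\}$ that contains $(0,H)$.

**Lemma 2.** *The domain $W$ is simply connected, and $h$ extends to a holomorphic involution of $W$.*

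*Proof.* Since $|L|<e^{\lambda H}$ on $S$, the set $\{(s,w)\in S^2:e^{\lambda w}=L(s)\}$ is a covering of $\{s\in S:|L|>1\}$. Let $C$ be its component containing the arc $C_0=\{(s,h(s)):0<s<H\}$. Then $C$ covers $W$.

The identity $e^{\lambda s}=L(w)$ holds on $C_0$, hence on $C$. Therefore $C$ is invariant under exchanging the coordinates.

Suppose $C\to W$ is not injective. Then the real numbers $T$ with $C+(0,iT)=C$ form a group $T_0\mathbb Z$ with $T_0>0$. By the exchange symmetry, also $C+(iT_0,0)=C$. It follows that a point of $C$ with $\operatorname{Im}s\in T_0\mathbb Z$ or $\operatorname{Im}w\in T_0\mathbb Z$ lies on a translate of $C_0$ by $(iT_0\mathbb Z)^2$.

Near $C_0$, the numbers $\operatorname{Im}s$ and $\operatorname{Im}w$ have opposite signs or both vanish, because $h'<0$. Hence

$$\lfloor \operatorname{Im}s/T_0\rfloor+\lceil \operatorname{Im}w/T_0\rceil$$

is locally constant on $C$, and so constant. But translation by $(0,iT_0)$ increases it by one, a contradiction.

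Thus $C$ is the graph of an extension of $h$ to $W$, and the exchange symmetry makes $h$ an involution of $W$.

Since $L$ has a holomorphic logarithm on $W$, it has no zeros inside any Jordan curve in $W$. By the minimum modulus principle, $|L|>1$ inside such a curve. So the interior of the curve lies in $W$. ∎

Let $f:\mathbb D\to W$ be the Riemann map with $f(0)=1$ and $f'(0)>0$. It is real, maps $(-1,1)$ onto $(0,H)$, and preserves the sign of the imaginary part. The automorphism $f^{-1}\circ h\circ f$ fixes $0$ with derivative $-1$, so

$$h(f(z))=f(-z).$$

Write $f(z)=1+2bz+2b_2z^2+\cdots$. Comparing coefficients of $z^2$ gives

$$b_2=2qb^2,\qquad\text{where } q=h''(1)/4. \tag{4}$$

### C. Boundary Values

For $t=\cos\vartheta$ with $0<\vartheta<\pi$, let $s(t)$ be the radial limit of $f$ at $e^{i\vartheta}$. Put $X(t)=\operatorname{Re}s(t)\in[0,H]$ and $d\nu=dt/(\pi\sqrt{1-t^2})$. By (F1),

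$$\int X\,d\nu=1,\qquad\int tX\,d\nu=b,\qquad\int(2t^2-1)X\,d\nu=b_2. \tag{5}$$

In particular $b\le1$. Let $E$ be the set of $t$ for which $s(t)$ exists, is finite and satisfies $|L(s(t))|>1$. Put $P=-E$.

**Lemma 3.** *The set $E$ is open. For $t\in E$, the map $f$ continues holomorphically across $e^{i\vartheta}$, and $s(t)=iy(t)$ with $y\ge0$ injective on $E$. Up to null sets, $P=\{X>0\}$ and the sets $E,P$ partition $(-1,1)$. In particular $|E|=1$.*

*Proof.* Let $t\in E$. The point $s(t)\in\partial W$ is not in $S$, since $W$ is a component of $\{s\in S:|L|>1\}$. It is not on the line $\operatorname{Re}s=H$, where $|L|\le1$. So it is on the imaginary axis, and a small half-disc centred at it lies in $W$.

By Schwarz reflection, $f^{-1}$ extends conformally across the diameter of this half-disc and sends $s(t)$ to $e^{i\vartheta}$. This proves the first two sentences.

Since $|L(f(z))|=e^{\lambda\operatorname{Re}f(-z)}$, we have $E=\{t:X(-t)>0\}$ up to a null set. Also $X=0$ on $E$.

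Finally, if $X(t)=X(-t)=0$, then $s(t)\in\{iy:|L(iy)|=1\}$. This set is countable, because $|L(iy)|^2$ is analytic in $y$ and $L(0)>1$. By (F1), such $t$ form a null set. ∎

## V. The Upper Bound

### A. A Length Estimate

Put $\omega=\pi/H\in(0,\pi/2)$ and

$$\Delta=b\left(\tfrac32\,\omega\cot\omega-q\right),\qquad \Gamma=\omega\cot\tfrac\omega2-\tfrac\omega2\cot\omega,\qquad \kappa=b(\Gamma-q).$$

**Lemma 4.** *We have $b\omega\cot(\omega/2)\ge1$, $\Delta\ge0$ and*

$$\int_P(t-\kappa)_+^2\,dt\le\frac{\Delta^2}2. \tag{6}$$

*Proof.* For $\xi=(z+1/z)/2$ with $0<|z|<1$, define

$$\Phi(\xi)=\frac{b\,\omega\sin\omega}{\cos\omega-\cos(\omega f(z))}.$$

The map $s\mapsto-\cos\omega s$ is injective on $S$ and preserves the sign of the imaginary part. The map $z\mapsto\xi$ reverses this sign. So $\Phi$ is real, holomorphic off $[-1,1]$, and preserves the upper half-plane. Expanding at $z=0$ and using (4), we see that (F2) applies with

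$$c_0=b\left(q+\tfrac\omega2\cot\omega\right).$$

Let $M$ be the total mass of $\rho$. As $\xi\downarrow1$ we have $f(z)\to H$ and $\Phi(\xi)\to b\omega\tan(\omega/2)$. Hence

$$m:=1-c_0-b\omega\tan\tfrac\omega2=\int\frac{d\rho(u)}{1-u}\ge\frac M2 .$$

By Lemma 3, $\Phi$ continues across $E$, where it equals $-b\omega\sin\omega/(\cosh\omega y(t)-\cos\omega)$. So it maps $E$ injectively into $[-A,0)$, where $A=b\omega\cot(\omega/2)$. Thus $\int_E\Phi'\le A$. Since $|E|=1$, this says

$$\int_E\int\frac{d\rho(u)}{(u-t)^2}\,dt\le A-1=:\ell .$$

In particular $\ell\ge0$. Direct calculation gives $\ell+m=\Delta$ and $A-c_0=\kappa$. The first two claims follow.

For $t\in P$ we have $-t\in E$, and so

$$\int\frac{d\rho(u)}{u+t}=\Phi(-t)+t+c_0\ge t-\kappa .$$

By Cauchy–Schwarz, $(t-\kappa)_+^2\le M\int(u+t)^{-2}d\rho(u)$. Integrating over $P$ bounds the left side of (6) by $M\ell\le2m\ell\le\Delta^2/2$. ∎

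We also need an elementary inequality.

**Lemma 5.** *For every real $\kappa$ and measurable $P\subset(-1,1)$,*

$$\int_P\frac{(t-\kappa)_+}{\sqrt{1-t}}\,dt\le\left(2+2^{-1/2}\right)\left(\int_P(t-\kappa)_+^2\,dt\right)^{1/2}.$$

*Proof.* The case $\kappa\ge1$ is trivial. Otherwise the substitution $y=(t-\kappa)/(1-\kappa)$ reduces the claim to $\kappa=0$ and $P\subset(0,1)$. Write

$$\frac y{\sqrt{1-y}}=\frac{y^2}{\sqrt{1-y}}+y\sqrt{1-y},\qquad j(y)=\int_{P\cap(y,1)}u^2\,du\le1-y .$$

The integral of the first term over $P$ is at most $\int_{\{j>0\}}(-j')/\sqrt j=2\sqrt{j(0)}$. That of the second is at most $\sqrt{j(0)/2}$ by Cauchy–Schwarz. ∎

### B. Curvature at the Fixed Point

**Lemma 6.** *We have $h''(1)<6\,\dfrac{H-2}{H-1}$.*

*Proof.* **Case $2<H\le3$.** By Lemma 3, the function $Y(t)=X(t)+X(-t)$ takes values in $[0,H]$ almost everywhere. By (5),

$$\int_0^1Y\,d\nu=1,\qquad b_2=\int_0^1(2t^2-1)Y\,d\nu .$$

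The weight $2t^2-1$ is increasing, so the second integral is largest when $Y=H$ on $(\cos\omega,1)$ and $Y=0$ elsewhere. Thus $b_2\le\sin(2\omega)/(2\omega)$. Using (4), the lower bound for $b$ in Lemma 4, and $\cos\omega\le1/2$, we get

$$h''(1)=\frac{2b_2}{b^2}\le2(1+\cos\omega)^2\,\omega\cot\omega\le\frac92\,\omega\cot\omega .$$

For $0<\epsilon<\pi/2$, the partial fraction expansion of the tangent gives the Becker–Stark inequality

$$\tan\epsilon=\sum_{j\ge1}\frac{8\epsilon}{(2j-1)^2\pi^2-4\epsilon^2}\le\frac{\pi^2\epsilon}{\pi^2-4\epsilon^2}.$$

With $\epsilon=\pi/2-\omega$, it reads $\omega\cot\omega\le\frac{\pi^2}8\frac{H-2}{H-1}$. The claim follows because $9\pi^2/16<6$.

**Case $H\ge3$.** Suppose instead that $q\ge\frac32\frac{H-2}{H-1}$, so that $q\ge3/4$. We estimate

$$N=\int(1+t)(t-\kappa)X\,d\nu$$

from both sides.

Since $0\le X\le H\mathbf 1_P$ almost everywhere, Lemmas 4 and 5 give

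$$N\le\frac{\sqrt2\,H}\pi\int_P\frac{(t-\kappa)_+}{\sqrt{1-t}}\,dt\le\frac{2+2^{-1/2}}\pi\,H\Delta\le\frac78H\Delta .$$

Recall that $\omega\cot\omega=1-\sum_{j\ge1}e_j\omega^{2j}$ with $e_j>0$ and $e_1=1/3$. In particular $\omega\cot\omega\le1-3/H^2$. Therefore, using $H\ge3$,

$$\frac{H\Delta}b\le\frac32\left(\frac H{H-1}-\frac3H\right)\le\frac32\,\frac{H-2}{H-1}\le q .$$

So $N/b\le7q/8$.

On the other hand, (4) and (5) give $N=\frac12+qb^2+b-\kappa(1+b)$. That is,

$$\frac Nb=\frac1{2b}+1+q-\Gamma+b(2q-\Gamma).$$

The function $\Gamma=\frac32+\sum_j e_j(\frac12-2\cdot4^{-j})\omega^{2j}$ increases with $\omega$. As $\omega\le\pi/3$, we get $\Gamma\le5\pi/(6\sqrt3)<1.52$. With $b\le1$ and $2q\ge1.5$, this yields $N/b\ge q-0.04$.

The two estimates force $q\le0.32$, a contradiction. ∎

### C. Comparison with the Hellinger Distance

**Theorem 1.** *For every self-reciprocal model and all $x,\mu>0$ with $x/\mu\in I$ and $x\ne\mu$,*

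$$v(1)\,d_\alpha(x,\mu)<6\,(\sqrt x-\sqrt\mu)^2 .$$

*Proof.* By symmetry we may assume $r=x/\mu>1$. Put $k=6/v(1)$. In the notation of (3), Lemma 6 says $1/c<1/a-1/k$. Hence $a<k$ and $c>ka/(k-a)$. With $y=1-a/k>0$,

$$\phi(r)=ra-c<k\left(r+1-ry-\frac1y\right)\le k(\sqrt r-1)^2 .$$

Multiplying by $\mu$ finishes the proof. ∎

**Corollary 1.** *A self-reciprocal model with $\Omega\supset(0,\infty)$ satisfies*

$$v(1)\,\phi(0+)=v(1)\int_0^1\frac t{v(t)}\,dt\le6 .$$

*If it is also supported on $[0,\infty)$, then a member $Z$ with mean one satisfies $\Pr(Z=0)\ge\exp(-6/\operatorname{Var}Z)$.*

*Proof.* Let $x\to0$ in Theorem 1. For the second claim, note that $\phi(0+)=-\psi(-\infty)=-\varphi\log\Pr(Z=0)$ and $\operatorname{Var}Z=\varphi v(1)$. ∎

**Example 2.** Average the Tweedie alpha divergence of index $p$ with its reverse. The result is formally generated by

$$v(\mu)=\frac2{\mu^{-p}+\mu^{p-3}} .$$

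Here $v(1)\phi(0+)$ equals $1/(2(2-p)(p-1))$ for $1<p<2$ and is infinite otherwise. It exceeds $6$ when $|p-3/2|>1/\sqrt6$. For these $p$, no multiple of $v$ is the variance function of a model on $(0,\infty)$. The case $p=1$ is the Jeffreys divergence.

## VI. Sharpness of the Bound

We start from an explicit involution with nearly extremal curvature. It is singular along two slits, so it is not a cumulant function. We remove the slits from a high power of its exponential and then restore the symmetry exactly.

Until Section VI-D, a number $\delta\in(0,1)$ is fixed, and constants may depend on it.

### A. An Involution of a Slit Half-Plane

On $\Pi$ define, with principal branches,

$$F(\zeta)=\left(\zeta^2+\delta^{2/\delta}\right)^{\delta/2}\left(\zeta^2+1\right)^{(1-\delta)/2}.$$

As a function of $\zeta^2$, $2\log F$ is a Schwarz–Christoffel map. It takes the upper half-plane onto the strip $\{0<\operatorname{Im}<\pi\}$ cut along a leftward half-line at height $\pi\delta$. So $F$ maps $\Pi$ conformally onto

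$$U=\Pi\setminus\big((0,\delta]\cup K\big),$$

where $K$ consists of two segments leaving the origin at angles $\pm\pi\delta/2$.

Define an involution $h_0$ of $U$ by $h_0(F(\zeta))=F(1/\zeta)$. It decreases on $(\delta,\infty)$ and has four further properties.

**(a)** $\operatorname{Re}h_0\to0$ at every point of $K\cup(0,\delta)$. Indeed, these points correspond to $\zeta=iy$ with $0<|y|<1$, and then $F(1/\zeta)$ is imaginary. We set $\operatorname{Re}h_0=0$ on $K$.

**(b)** We have $F(\zeta)=\delta+C_*\zeta^2+O(\zeta^4)$ at $0$, with $C_*>0$, and $F(\zeta)=\zeta+O(1/\zeta)$ at infinity. Hence $h_0$ is bounded away from the point $\delta$, and

$$h_0(s)=\delta+\frac{C_*}{s^2}+O(|s|^{-4})\quad(s\to\infty),\qquad h_0(s)=\sqrt{\frac{C_*}{s-\delta}}+O(1)\quad(s\to\delta).$$

**(c)** If $s\in U$ and $|s|>\delta$, then $|h_0(s)|\le h_0(|s|)$. This follows by applying $|F(\zeta)|\le F(|\zeta|)$ to both $\zeta$ and $1/\zeta$.

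**(d)** The function $G(t)=F(e^t)$ is log-convex with $G'>0$, so $G''>0$. Therefore

$$h_0''(G(t))=\frac{G''(-t)G'(t)+G'(-t)G''(t)}{G'(t)^3}>0 .$$

### B. Removing the Slits

Put $\eta=\delta/4$ and $V=\{s\in U:\operatorname{Re}s>\eta,\ \operatorname{Re}h_0(s)>\eta\}$. Then $h_0(V)=V$.

By (a), there is a smooth $\chi:\mathbb C\to[0,1]$ with $\chi(\bar s)=\chi(s)$ and two properties. It vanishes near $K\cap\overline{\Pi_\eta}$. It equals one outside a compact subset of $\Pi\setminus\mathbb R$ on which $\operatorname{Re}h_0\le\eta/2$. With $dA$ denoting area measure, define

$$M_n(s)=\chi(s)e^{nh_0(s)}-\frac1\pi\iint_{\Pi_\eta}\frac{e^{nh_0(u)}\,\bar\partial\chi(u)}{s-u}\,dA(u).$$

Since $1/(\pi s)$ is the fundamental solution of $\bar\partial$, the function $M_n$ is holomorphic on $\Pi_\eta\setminus(\eta,\delta]$. It is real, and uniformly on this domain

$$M_n=\chi e^{nh_0}+O(e^{n\eta/2}). \tag{7}$$

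On $V$ we have $\chi=1$ and $|e^{nh_0}|>e^{n\eta}$. So for large $n$,

$$M_n=e^{n(h_0+\epsilon_n)}\quad\text{on }V,$$

where $\epsilon_n$ is real, holomorphic and tends to zero uniformly.

### C. Restoring the Symmetry

**Lemma 7.** *There are real holomorphic functions $a_n,g_n$ on $\Pi_\eta$, tending to zero uniformly on $\Pi_{2\eta}$, such that*

$$\epsilon_n=g_n\circ h_0-a_n\quad\text{on }V. \tag{8}$$

*Proof.* Glue two copies of $\Pi_\eta$ by identifying $s\in V$ in the first with $h_0(s)$ in the second. By (a) and (b), the graph of $h_0|_V$ is closed in $\Pi_\eta^2$. The glued space is therefore Hausdorff, and it is a connected Riemann surface.

It is not compact. For large $j$, the points $\eta+1/j$ of the first copy lie outside the second copy, and they accumulate in neither copy.

By (F3), the map $(a,g)\mapsto g\circ h_0-a$ is onto the space of holomorphic functions on $V$. By the open mapping theorem for Fréchet spaces, (8) has solutions with $a_n,g_n\to0$ locally uniformly on $\Pi_\eta$. Averaging with their reflections makes them real.

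For $s\in\Pi_\eta$ of large modulus, (b) gives $s\in V$ and $|h_0(s)-\delta|\le\eta$. There we have

$$a_n=g_n\circ h_0-\epsilon_n,\qquad g_n=(a_n+\epsilon_n)\circ h_0 .$$

So the convergence is also uniform near infinity. ∎

Put $B_n(u)=u+g_n(u)$ and $\delta_n=B_n(\delta)$. For large $n$, Cauchy's estimate gives $|g_n'|\le1/2$ on $\Pi_{3\eta}$, and also $|g_n|<\eta/4$ there. So $B_n$ is injective on $\Pi_{3\eta}$. By the contraction principle, its image contains $\Pi_{7\eta/2}$. For $s\in\Pi$ we may therefore define

$$u=u_n(s)=B_n^{-1}(s+\delta_n),\qquad L_n(s)=M_n(u)\,e^{n(a_n(u)-\delta_n)} .$$

Here $u=s+\delta+o(1)$ uniformly, and $|u-\delta|\ge|s|/2$. Since $B_n$ increases on the real axis, $u\notin(\eta,\delta]$. Thus $L_n$ is real and holomorphic on all of $\Pi$.

Wherever $u\in V$, equation (8) gives

$$L_n(s)=e^{nh_n(s)},\qquad h_n(s):=B_n(h_0(u))-\delta_n. \tag{9}$$

On $(0,\infty)$, the function $h_n$ is the conjugate of $h_0$ by the increasing bijection $B_n-\delta_n:(\delta,\infty)\to(0,\infty)$. Hence **$h_n$ is an exact involution of $(0,\infty)$**, with $h_n'<0$.

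**Lemma 8.** *For all large $n$ there is a continuous function $p_n>0$ on $(0,\infty)$ such that*

$$L_n(s)=1+\int_0^\infty e^{-sx}p_n(x)\,dx,\qquad s\in\Pi .$$

The proof is in the Appendix.

### D. The Models

**Theorem 2.** *For every $\epsilon>0$ there is a self-reciprocal model, supported on $[0,\infty)$ and with $\Omega=(0,\infty)$, such that $v(1)\phi(0+)>6-\epsilon$. The constant $6$ in Theorem 1 and Corollary 1 is therefore optimal.*

*Proof.* By Lemma 8, the function $\theta\mapsto h_n(-\theta)$ on $(-\infty,0)$ satisfies (2) with $\varphi=1/n$. The measure $\Lambda$ has an atom at zero and a positive density on $(0,\infty)$. Since $h_n$ is convex and decreases from $\infty$ to $0$, the mean domain is $(0,\infty)$.

The fixed point of $h_n$ is $s_n=B_n(G(0))-\delta_n$, and $h_n'(s_n)=-1$. After the normalization of Section III-B,

$$\phi(r)=(1+r)s_n-\inf_{s>0}\{rs+h_n(s)\},\qquad \phi(0+)=s_n,\qquad v(1)=h_n''(s_n). \tag{10}$$

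Replacing $s$ by $h_n(s)$ in the infimum shows that $\phi(r)=r\phi(1/r)$. So the model is self-reciprocal.

As $n\to\infty$, (9) and (d) give

$$\phi(0+)\to G(0)-\delta,\qquad v(1)\to\frac{2G''(0)}{G'(0)^2}.$$

As $\delta\to0$, $G$ converges locally uniformly, with all derivatives, to $\sqrt{1+e^{2t}}$. The value and first two derivatives of this function at $0$ are $\sqrt2$, $1/\sqrt2$ and $3/(2\sqrt2)$. So the two limits above tend to $\sqrt2$ and $3\sqrt2$, whose product is $6$. ∎

The square roots of the Hellinger, Jensen–Shannon and Le Cam divergences are metrics [5], [6]. This does not extend to all self-reciprocal models, even with a smaller exponent.

**Corollary 2.** *For every $\gamma>0$ there is a self-reciprocal model with $\Omega=(0,\infty)$ for which $d_\alpha^\gamma$ violates the triangle inequality.*

*Proof.* Suppose the triangle inequality holds for all the models above. Apply it to the points $x,r,1$ and let $x\to0$. This gives

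$$1\le r^\gamma+\big(\phi(r)/\phi(0+)\big)^\gamma .$$

Fix $r>0$. Since $g_n\to0$ uniformly, (10) shows that, as $n\to\infty$,

$$\phi(r)\to(1+r)G(0)-\inf_t\{rG(t)+G(-t)\}.$$

As $\delta\to0$, the convex functions under the infimum converge to a function that tends to infinity at both ends. So the infima converge, and Hölder's inequality evaluates the limit as $(1+r^{2/3})^{3/2}$. We obtain

$$1\le r^\gamma+\left(1+r-2^{-1/2}(1+r^{2/3})^{3/2}\right)^\gamma .$$

As $r\to0$, the right side tends to $(1-2^{-1/2})^\gamma<1$, a contradiction. ∎

**Remark 1.** For general $f$-divergences, arbitrarily small metric exponents were found by Csiszár and Fischer [4]. Their examples are the divergences of Example 2 with $p$ near $1$. By Theorem 1, those come from no model.

## VII. Conclusion

Passing from Tweedie models to all dispersion models enlarges a normalized symmetric alpha divergence by a factor of at most three, and every smaller factor is exceeded. Table I compares the familiar cases with the optimum.

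**Table I.** Symmetric alpha divergences.

| Variance function | Divergence | $v(1)\phi(0+)$ |
|---|---|---|
| $(1+\mu)^3$ | Le Cam | $1$ |
| $\mu+\mu^2$ | Jensen–Shannon | $2\log2$ |
| $\mu^{3/2}$ | Hellinger | $2$ |
| Models of Section VI | Equation (10) | arbitrarily close to $6$ |
| $2\mu^2/(1+\mu)$ (no model) | Jeffreys | $\infty$ |

We do not claim that the models of Section VI are infinitely divisible. For that subclass the best constant in (1) lies between $2$ and $6$, and we leave its value open.

## VIII. Appendix – Proof of Lemma 8

### A. Uniform Estimates

Put $C_n=C_*B_n'(\delta)$, so that $C_n\to C_*$. By (b) and (9), there is $R$ such that for all large $n$ and $s\in\Pi$,

$$h_n(s)=C_ns^{-2}+O(|s|^{-3})\qquad(|s|\ge R), \tag{11}$$

$$h_n(s)=\sqrt{C_n}\,s^{-1/2}+O(1)\qquad(|s|\le1/R). \tag{12}$$

In both ranges $u\in V$, and the implied constants do not depend on $n$. Near each point of $(0,\infty)$, $h_n$ converges uniformly to $h_*(s)=h_0(s+\delta)-\delta$. Finally, (7) gives, uniformly on $\Pi$,

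$$\tfrac1n\log|L_n(s)|\le\max\{\operatorname{Re}h_0(u),\eta\}-\delta+o(1). \tag{13}$$

By (11), $L_n-1=O(|s|^{-2})$ at infinity for each $n$. Laplace inversion therefore gives the representation in Lemma 8, with the real continuous function

$$p_n(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=\sigma}(L_n(s)-1)e^{xs}\,ds,$$

where $\sigma>0$ is arbitrary. It remains to prove positivity.

### B. Choice of the Contour

Suppose that $p_n(x_n)\le0$, with $x_n>0$, for infinitely many $n$. The function $1/\sigma-nh_n'(\sigma)$ tends to $\infty$ at $0$ and to $0$ at $\infty$. So it equals $x_n$ at some $\sigma_n>0$. Put

$$\tau_n=nh_n(\sigma_n),\qquad k_n(z)=\frac{h_n(\sigma_nz)}{h_n(\sigma_n)} .$$

Then $x_n\sigma_n=1-\tau_nk_n'(1)$. With $z=1+iy$,

$$J_n:=\int_{\mathbb R}\big(L_n(\sigma_nz)-1\big)\,e^{x_n\sigma_nz}\,dy=\frac{2\pi p_n(x_n)}{\sigma_n}\le0 .$$

Pass to a subsequence along which $\sigma_n\to\sigma$ and $\tau_n\to\tau$ in $[0,\infty]$. Uniformly near $z=1$, the functions $k_n$ converge to

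$$k(z)=\begin{cases}z^{-1/2},&\sigma=0,\\ h_*(\sigma z)/h_*(\sigma),&0<\sigma<\infty,\\ z^{-2},&\sigma=\infty.\end{cases}$$

In each case $k''(1)>0$, the middle case by (d). We show that $J_n>0$ for large $n$.

### C. The Case $\tau<\infty$

Here $h_n(\sigma_n)\to0$, so $\sigma=\infty$. By (11), $k_n(z)\to z^{-2}$ and $|k_n(z)|\le2|z|^{-2}$ on the whole line. Dominated convergence gives

$$\frac{J_n}{\tau_n}\to\int_{\mathbb R}\sum_{j\ge1}\frac{\tau^{j-1}}{j!\,z^{2j}}\,e^{(1+2\tau)z}\,dy=2\pi\sum_{j\ge1}\frac{\tau^{j-1}(1+2\tau)^{2j-1}}{j!\,(2j-1)!}>0 .$$

This includes $\tau=0$, where only the term $j=1$ remains.

### D. The Case $\tau=\infty$

We estimate $J_ne^{-\tau_n-x_n\sigma_n}$. Uniformly in $n$,

$$k_n(1+iy)-1-iyk_n'(1)=-\tfrac12k_n''(1)y^2+O(|y|^3).$$

So for a small fixed $\epsilon>0$, the range $|y|\le\epsilon$ contributes

$$\int_{-\epsilon}^{\epsilon}e^{\tau_n(k_n(1+iy)-1-iyk_n'(1))+iy}\,dy+O(e^{-\tau_n})\sim\sqrt{\frac{2\pi}{\tau_nk''(1)}}. \tag{14}$$

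Next, there is $\vartheta\in(0,1)$ such that $|L_n(\sigma_nz)|\le e^{\vartheta\tau_n}$ for all $|y|\ge\epsilon$ and large $n$. We check the three cases.

- If $\sigma=\infty$, then (11) gives $|k_n(z)|\le(1+o(1))|z|^{-2}$.
- If $\sigma=0$, then (12), (13) and (b) give $\frac1n\log|L_n(s)|\le\sqrt{C_n/|s|}+O(1)$ on $\Pi$. Also $\tau_n/n\sim\sqrt{C_n/\sigma_n}\to\infty$.
- If $0<\sigma<\infty$, then (13) and (c) give $\frac1n\log|L_n(\sigma_nz)|\le h_0(|\sigma+\delta+i\sigma\epsilon|)-\delta+o(1)$. The limit on the right is smaller than $h_*(\sigma)=\lim\tau_n/n$.

For $|y|\ge\sqrt n/\sigma_n$, (11) gives $|L_n(\sigma_nz)-1|=O(n/(\sigma_ny)^2)$. Altogether, the range $|y|\ge\epsilon$ contributes

$$O\!\left(e^{-(1-\vartheta)\tau_n}\sqrt n/\sigma_n\right).$$

In the three cases just listed, $\tau_n$ has order $n/\sigma_n^2$, $n/\sqrt{\sigma_n}$ and $n$, respectively. In each case $\sqrt n/\sigma_n=O(\tau_n^2)$. So this contribution is negligible compared with (14), and $J_n>0$ for large $n$.

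Both cases contradict $J_n\le0$, and Lemma 8 follows. ∎
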